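# A dimension argument for the minimum recession-compatible subset of a line-free closed convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** He and Sun proved that a closed convex set in $\mathbb{R}^n$ containing no line is the sum of its Pareto set and its recession cone, and that the Pareto set is the least subset with this property. We prove this in a few lines from the definitions, by choosing a point at which the space of two-sided feasible directions has least dimension. No compactness argument in $\mathbb{R}^n$, separation theorem or Zorn's lemma is needed. We also derive the known version for sets containing lines, and give an application to normal cones of line-free intersections.

**Keywords** Recession cone · Recession-compatible subset · Pareto set · Normal cone

## 1 Introduction

Consider a nonempty closed convex set $A\subset\mathbb{R}^n$ and its recession cone

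$$A_\infty=\{d\in\mathbb{R}^n : A+td\subset A \text{ for all } t\ge 0\}.$$

Following [3], we call $B\subset A$ *recession-compatible* if $A=B+A_\infty$, and *minimal* if in addition it lies in every recession-compatible subset of $A$. The *Pareto set* of $A$ is

$$A_p=\{x\in A : A\cap(x-A_\infty)=\{x\}\}.$$

The main theorem of He and Sun [3, Theorem 1] says that $A_p$ is the minimal recession-compatible subset when $A$ contains no line. Its substance is the inclusion $A\subset A_p+A_\infty$, an instance of the domination property in vector optimization; see [2,4,5].

The proof in [3] classifies the boundary points of $A$, moves backwards along boundary rays, and shows by solving a linear system that the successive directions are independent. A footnote there mentions proofs by Zorn's lemma and by separation. The latter route is the shortest earlier one known to us. In its standard form, it has three steps for a given $x\in A$.

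1. The section $A\cap(x-A_\infty)$ is closed and has trivial recession cone, so it is compact [8, Theorem 8.2, Corollary 8.3.3, Theorem 8.4].
2. The cone $A_\infty$ is closed and pointed, so separation yields a linear functional that is positive on $A_\infty\setminus\{0\}$.
3. By the Weierstrass theorem this functional has a minimizer on the section, and any minimizer lies in $A_p$.

Zorn's lemma can replace the last two steps, but the first is still needed; compare [2,7]. These proofs are short once the supporting theorems are quoted. This suggests a question.

– **Question.** *Is there a proof, just as short, that needs none of these theorems?*

We give one. Besides the definitions, it uses only that a nonempty closed set of reals bounded above has a largest element, and that a proper subspace of a finite-dimensional space has smaller dimension.

The backward move in our proof is that of He and Sun. The subspace that we attach to a point is classical: it is parallel to the smallest face containing the point (see, e.g., [9]). Lowering the dimension of that face is the usual way to find a vertex of a polyhedron [1, Section 2.5]. Our contribution is to combine these ideas through the observation that the subspace can only grow under translation by a recession vector. We have not seen the theorem proved in this way.

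Section 2 records this observation. Section 3 proves the theorem and then treats sets containing lines. Section 4 applies it to a question raised at the end of [3].

## 2 Notation and a basic fact

Directly from its definition, $A_\infty$ contains $0$, is closed under sums and nonnegative multiples, and satisfies $A+A_\infty=A$. For $y\in A$, the set of *two-sided feasible directions* at $y$ is

$$V(y)=\{v\in\mathbb{R}^n : y+sv\in A \text{ for all real } s \text{ sufficiently close to } 0\}.$$

*Example 1* If $A=\mathbb{R}^n_+$, then $V(y)$ is spanned by the coordinate vectors $e_i$ for which $y_i>0$.

**Lemma 1** *For $y\in A$, the set $V(y)$ is a linear subspace, and $V(y)\subset V(y+c)$ for all $c\in A_\infty$.*

*Proof* Clearly $V(y)$ contains $0$ and is closed under real multiples. It is closed under sums because $y+s(u+v)$ is the midpoint of $y+2su$ and $y+2sv$. Finally, $y+sv\in A$ implies $y+c+sv\in A$. □

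## 3 The minimal recession-compatible subset

We assume neither that $A$ is unbounded nor that it is full-dimensional.

**Theorem 1** ([3, Theorem 1]) *Let $A\subset\mathbb{R}^n$ be a nonempty closed convex set that contains no line. Then $A=A_p+A_\infty$, and $A_p\subset B$ whenever $B\subset A$ and $A=B+A_\infty$.*

*Proof* Let $B$ be recession-compatible and $x\in A_p$. Then $B$ meets $A\cap(x-A_\infty)=\{x\}$, so $x\in B$. It remains to show that $A\subset A_p+A_\infty$.

Fix $x\in A$. Among the points $y\in A$ with $x-y\in A_\infty$, of which $x$ is one, choose one with $\dim V(y)$ least. We claim that $y\in A_p$.

Otherwise $y-d\in A$ for some nonzero $d\in A_\infty$. The closed convex set $A$ contains the half-line $y+\mathbb{R}_+d$ but not the whole line, so there is a largest $t\ge1$ such that $z:=y-td\in A$. Lemma 1 gives $V(z)\subset V(y)$. Moreover, $d\in V(y)$ because $y\pm d\in A$, while $d\notin V(z)$ because $t$ is largest. Hence $\dim V(z)<\dim V(y)$. Since $x-z=(x-y)+td\in A_\infty$, this contradicts the choice of $y$. □

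*Remark 1* The proof retains the constructive character of [3]. Start at $x_0\in A$. As long as $x_k\notin A_p$, take any nonzero $d_k\in A_\infty$ with $x_k-d_k\in A$, and let $x_{k+1}=x_k-t_kd_k\in A$ with $t_k$ largest. As above, the subspaces $V(x_k)$ are nested and $d_k\in V(x_k)\setminus V(x_{k+1})$. Thus no $d_k$ lies in the span of the later directions, and the directions are linearly independent. This is the counterpart of claim (10) of [3], obtained here without computation. The process therefore reaches $A_p$ in at most $\dim\operatorname{span}A_\infty$ steps. The bound is attained for $A=\mathbb{R}^n_+$, $x_0=(1,\dots,1)$ and the directions $e_1,\dots,e_n$.

If $A$ contains a line, a minimal subset need not exist [3, Example 3]. The substitute found by He and Sun follows from Theorem 1 by projection. Let $E=A_\infty\cap(-A_\infty)$, which is a subspace, and let $\Pi$ be the orthogonal projector onto $E^\perp$.

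**Theorem 2** ([3, Theorems 2 and 3]) *Let $A\subset\mathbb{R}^n$ be a nonempty closed convex set and put $C=A\cap E^\perp$. Then $C_p$ is a recession-compatible subset of $A$, and $C_p\subset\Pi(B)$ for every recession-compatible subset $B$ of $A$. If $A_\infty$ is a subspace, then $C_p=C$.*

*Proof* Since $A+E=A$, we have $C=\Pi(A)\neq\emptyset$ and $A=C+E$. The first equality gives $\Pi(A_\infty)\subset C_\infty$, and the second gives $C_\infty\subset A_\infty\cap E^\perp$. Hence

$$C_\infty=\Pi(A_\infty)\subset A_\infty.$$

Suppose that $C$ contains $y+\mathbb{R}d$. For $a\in A$ and $t\in\mathbb{R}$,

$$a+td=\lim_{m\to\infty}\Big[\big(1-\tfrac1m\big)a+\tfrac1m(y+mtd)\Big]\in A,$$

so $d\in E\cap E^\perp=\{0\}$. Thus $C$ contains no line, and Theorem 1 yields

$$A=C_p+C_\infty+E\subset C_p+A_\infty\subset A.$$

If $B\subset A$ and $A=B+A_\infty$, applying $\Pi$ gives $\Pi(B)\subset C$ and $C=\Pi(B)+C_\infty$. So $C_p\subset\Pi(B)$ by Theorem 1. Finally, if $A_\infty=E$, then $C_\infty=\{0\}$ and $C_p=C$. □

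## 4 An application to normal cones

For a convex set $S$ and $x\in S$, write

$$N_S(x)=\{u:\langle u,y-x\rangle\le0 \text{ for all } y\in S\}.$$

He and Sun used Theorem 1 to pass from local to global error bounds [3, Theorem 4]. They asked whether the strong conical hull intersection property can likewise be checked on the minimal recession-compatible subset alone. For line-free intersections it can. The argument is a familiar one, and we claim no novelty for the method; see the proof of [6, Proposition 11] and the related use of recession cores in [10].

**Corollary 1** *Let $C,D\subset\mathbb{R}^n$ be closed convex sets such that $A=C\cap D$ is nonempty and contains no line. If $N_A(x)=N_C(x)+N_D(x)$ for all $x\in A_p$, then the same holds for all $x\in A$.*

*Proof* The inclusion $N_C(x)+N_D(x)\subset N_A(x)$ always holds. Let $x\in A$ and $u\in N_A(x)$. By Theorem 1, $x=a+d$ with $a\in A_p$ and $d\in A_\infty$. Since $x\pm d\in A$, we have $\langle u,d\rangle=0$, and therefore $u\in N_A(a)$.

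Write $u=u_1+u_2$ with $u_1\in N_C(a)$ and $u_2\in N_D(a)$. As $a+d\in C\cap D$, both $\langle u_1,d\rangle$ and $\langle u_2,d\rangle$ are nonpositive. Their sum is zero, so both vanish. Hence $u_1\in N_C(x)$ and $u_2\in N_D(x)$. □
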